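# On the Size of Branch-and-Price Trees for the RWA Problem: Maximal Configurations Can Be Exponentially Worse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two column generation formulations of the Routing and Wavelength Assignment (RWA) problem have the same linear programming bound: IRC, which packs routing configurations, and MAX_IRC, which covers the traffic with maximal ones. We compare them by the size of the smallest tree that proves optimality, pricing costs not being counted. IRC never needs a larger tree. For every number $W\ge2$ of wavelengths, we construct instances on acyclic networks with $n^{O(1)}$ links on which $n^{O(1)}$ rank-one Chvátal–Gomory cuts prove optimality at the root of IRC. On the same instances MAX_IRC needs $2^{\Omega(n)}$ branchings and cuts in total, even with arbitrary integer disjunctions and split cuts. No complexity assumption is used.

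For two wavelengths and unit demands, we also determine, up to a polynomial, the size of the smallest tree that branches on subsets of columns and proves that some request is blocked. It is the Boolean circuit complexity of a separation problem for IRC, and the monotone circuit complexity of the same problem for MAX_IRC.

**Key Words:** WDM network; RWA problem; column generation; branch-and-price; cutting planes; monotone circuits.

## 1 Introduction

The strongest bounds used in exact methods for the RWA problem come from formulations in which a column describes the traffic carried by one wavelength. Ramaswami and Sivarajan [1] took as columns the maximal independent sets of routes (MAX_IS). Lee, Lee and Park [2] took the independent routing configurations (IRC). Jaumard, Meyer and Thiongane [3] introduced MAX_IRC, which keeps only the maximal configurations and lets them overcover the demand. They proved that its linear programming (LP) bound equals that of IRC, and found it smaller and faster in experiments. Covering masters are often preferred in other applications as well [4].

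The only instance left unsolved in [3] appeared to have a gap between the LP bound and the optimum, and its authors asked for better branching or bounding on such instances. We study what the best possible branching and cutting can achieve. The two formulations turn out to be very different in this respect.

- Any tree for MAX_IRC yields a tree of the same size for IRC (Proposition 1).
- There are instances with a gap of one connection for which polynomially many cuts, akin to the subset-row cuts of [5], suffice at the root of IRC. MAX_IRC needs exponentially many integer disjunctions and split cuts on them (Theorem 1). This bound covers every rule that branches on the total weight of a subset of columns [6], including the rule of [3].
- For two wavelengths and unit demands, when the task is to prove that blocking is unavoidable, subset branching has the power of Boolean circuits in IRC and of monotone circuits in MAX_IRC (Theorem 2).

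Many lower bounds on tree size concern a specific rule; see, e.g., Cheng and Basu [7] for strong branching. General disjunctions were studied by Beame et al. [8], by Dey, Dubey and Molinaro [9] and by Fleming et al. [10]. The closest work is that of Gläser and Pfetsch [11], who extended the interpolation method of Pudlák [12] to such trees for compact integer programs. We adapt their argument to a master with exponentially many columns. We know of no earlier exponential separation between the packing and covering forms of a master problem that holds for all branching disjunctions.

Exponential gaps between monotone and general circuits go back to Tardos [13]. To have IRC solved by a single round of simple cuts, we construct a different hard problem and prove a monotone lower bound for it. The proof follows the plan of Garg et al. [14], with density arguments taken from Göös et al. [15] and Chattopadhyay et al. [16]. The theorem of [14] concerns the index gadget and does not apply to the sparse incidence relation that we need.

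Section 2 gives the definitions and the main theorem, and Section 3 treats two wavelengths. The instances are built in Section 4 and solved with IRC in Section 5. Sections 6 and 7 contain the lower bound for MAX_IRC. Section 8 assembles the proof, and Section 9 concludes.

## 2 Statement of the problem

### 2.1 The formulations

A network is a directed graph whose arcs are fiber links, each with $W$ wavelengths. Let $\mathcal{SD}$ be the set of source–destination pairs, which we call *requests*. Request $j$ asks for $T_j$ connections, and $|T|=\sum_jT_j$. A *configuration* $C$ is an integer vector $0\le a^C\le T$ whose connections can be routed on link-disjoint paths. Let $\mathcal C$ be the set of configurations and $\mathcal C_{\max}$ the set of the componentwise maximal ones. For a set $\mathcal D$ of columns, write $w(\mathcal D)=\sum_{C\in\mathcal D}w_C$.

The IRC formulation is

$$\max\ \sum_{C\in\mathcal C}\sum_j a^C_jw_C\quad\text{subject to}\quad w(\mathcal C)\le W,\qquad \sum_{C\in\mathcal C}a^Cw_C\le T,\qquad w_C\in\mathbb N. \tag{1}$$

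The MAX_IRC formulation is

$$\max\ \sum_jy_j\quad\text{subject to}\quad w(\mathcal C_{\max})\le W,\qquad y\le\sum_{C\in\mathcal C_{\max}}a^Cw_C,\qquad y\le T,\qquad w_C\in\mathbb N. \tag{2}$$

We may take $y$ integer. Both formulations have the optimal value $z^*$, and their LP relaxations have a common value $z^{\rm LP}$ [3, Proposition 1].

### 2.2 Branching trees

A *split tree* is a binary tree in which each internal node branches on

$$\pi w+\pi'y\le\pi_0\qquad\text{or}\qquad\pi w+\pi'y\ge\pi_0+1,$$

with arbitrary integer $\pi,\pi',\pi_0$. There is no $y$ term for IRC. It is a *subset tree* if all its branchings have the form $w(\mathcal D)\le\pi_0$ or $w(\mathcal D)\ge\pi_0+1$. A tree *proves the bound* $\zeta\in\mathbb N$ if, at every leaf, the LP relaxation with all columns and with the branching constraints is infeasible or has value less than $\zeta+1$.

Split trees also account for cuts. A split cut is an inequality valid on both sides of an integer disjunction; Chvátal–Gomory cuts are a special case. To add one, scale it to integer coefficients, branch on it, and close the violating branch with the disjunction. This costs two branchings. Rules that discard feasible integer solutions by dominance are outside the model.

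Call an LP solution *complete* if its value is $|T|$. This means that all demand rows are tight in (1), and that $y=T$ in (2). A tree proves the bound $|T|-1$ if and only if no leaf admits a complete solution.

### 2.3 Comparison of the formulations

**Proposition 1** *If a split tree (respectively a subset tree) proves a bound for MAX_IRC, then a tree of the same kind and shape proves it for IRC.*

**Proof.** As in [3], choose for each configuration a maximal one that dominates it. Given an LP solution $w$ of (1), move each weight to the chosen maximal configuration and put $y=\sum a^Cw_C$. This linear map has integer coefficients and gives an LP solution of (2) with the same value. Substitute it in the branching constraints. A constraint on a subset becomes a constraint on its preimage, and no leaf value increases. □

Our main result is that the converse fails exponentially. All implied constants in this paper are absolute.

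**Theorem 1** *For every sufficiently large $n$ there is an acyclic network with $n^{O(1)}$ links on which, for every $W\ge2$, some traffic $T$ has the following properties.*

*(a) $z^{\rm LP}=|T|$ and $z^*=|T|-1$.*

*(b) The LP value of IRC drops below $|T|$ after adding $n^{O(1)}$ rank-one Chvátal–Gomory cuts $w(\mathcal D)\le1$, each set $\mathcal D$ being defined by one linear inequality on $a^C$. Moreover, a subset tree with $n^{O(1)}$ nodes proves the bound $z^*$ for IRC.*

*(c) Every split tree that proves the bound $z^*$ for MAX_IRC has $2^{\Omega(n)}$ leaves.*

## 3 Subset branching with two wavelengths

This section explains where the difference comes from. It is not used in the proof of Theorem 1.

Assume that $W=2$, that there are $N$ requests, all with $T_j=1$, and that $z^*<N$. The complement $\mathbf 1-a^C$ of a configuration is then never a configuration. A *separator* is a function $f:\{0,1\}^N\to\{0,1\}$ such that

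$$f(a^C)=0\quad\text{and}\quad f(\mathbf 1-a^C)=1\qquad(C\in\mathcal C).$$

Circuits have binary AND and OR gates and may negate inputs. A circuit without negations is *monotone*. Let $L$ and $L^+$ be the least numbers of gates in a circuit and in a monotone circuit computing a separator. Let $t_{\rm IRC}$ and $t_{\rm MAX}$ be the least numbers of nodes of subset trees that prove the bound $N-1$ for (1) and (2).

**Theorem 2** *Under these assumptions,*

$$t_{\rm IRC}=O(N(L+1)),\qquad L\le(N+t_{\rm IRC})^{O(1)},$$
$$t_{\rm MAX}=O(N(L^++1)),\qquad L^+\le(N+t_{\rm MAX})^{O(1)}.$$

The proof draws on the correspondence between circuits and dag-like protocols [17] and on the treatment of branchings on faces in [10]. We use a theorem of Beimel and Weinreb [18]: a threshold function of $k$ Boolean variables with nonnegative weights has a monotone circuit of size $k^{O(1)}$.

**Proof.** *From circuits to trees.* Branch first on the total weight. The branch "at most 1" has no complete solution, since $\mathbf 1\notin\mathcal C$. So assume that the total weight is 2.

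Let $\mathcal A_j$ be the set of columns containing $j$. For $j=1,\dots,N$, branch on $w(\mathcal A_j)\le1$ or $w(\mathcal A_j)\ge2$, and continue in the second branch. The last node is infeasible. It remains to close $N$ branches. In each of them the columns are split into $\mathcal A=\mathcal A_j$ and its complement $\mathcal B$, and complete solutions have $w(\mathcal A)=w(\mathcal B)=1$.

For a literal or gate $g$ of the circuit, let

$$\mathcal D_g=\{C\in\mathcal A:g(\mathbf 1-a^C)=1\}\cup\{C\in\mathcal B:g(a^C)=0\}.$$

If $g=x_i$, then $\mathcal D_g$ is the set of columns avoiding $i$, so complete solutions satisfy $w(\mathcal D_g)\le1$ in both formulations. If $g=\neg x_i$, then $\mathcal D_g=\mathcal A_i$, and $w(\mathcal D_g)\le1$ is a row of IRC.

Take the gates in order and branch on $w(\mathcal D_g)\le1$ or $w(\mathcal D_g)\ge2$, continuing in the first branch. Suppose that $g=g_1\wedge g_2$ and that a complete solution has $w(\mathcal D_g)\ge2$. All the weight of $\mathcal A$ then lies in $\mathcal D_{g_1}\cap\mathcal D_{g_2}$, so no weight of $\mathcal B$ lies in $\mathcal D_{g_1}\cup\mathcal D_{g_2}$. This union contains $\mathcal D_g\cap\mathcal B$, a contradiction. For an OR gate, exchange $\mathcal A$ and $\mathcal B$. Hence each second branch is a leaf. For the output, $\mathcal D_g$ contains all columns, which closes the last branch.

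*From trees to circuits.* Consider only solutions of total weight 2. If $\pi_0\notin\{0,1\}$, one branch imposes nothing, and we keep only its subtree. After complementing $\mathcal D$ when $\pi_0=0$, each node has a *face branch* $w(\mathcal D)\ge2$ and a *cut branch* $w(\mathcal D)\le1$.

For a node $v$, let $\mathcal F_v$ be the intersection of the sets of the face branches above $v$. Order the leaves depth first, face branches first. For each leaf $v$ we build a Boolean function $f_v$ with $f_v(a^C)=0$ and $f_v(\mathbf 1-a^C)=1$ for all $C\in\mathcal F_v$.

Let $\mathcal D_1,\dots,\mathcal D_k$ be the sets of the cut branches above $v$. Let $v_i$ be the leaf reached by taking the face branch of $\mathcal D_i$ instead, and cut branches afterwards. Then $v_i$ precedes $v$, and $\mathcal F_{v_i}\supseteq\mathcal F_v\cap\mathcal D_i$. Since $v$ has no complete solution, Farkas' lemma gives multipliers $\mu_j$ and $\lambda_i\ge0$ such that

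$$\sum_j\mu_j\left(\tfrac12-a_j^C\right)+\sum_i\lambda_i\left([C\in\mathcal D_i]-\tfrac12\right)>0\qquad(C\in\mathcal F_v). \tag{3}$$

Brackets denote indicators. For MAX_IRC the demand rows are covering inequalities, so that $\mu\ge0$. Define

$$f_v(x)=\Big[\sum_j\mu_j\left(x_j-\tfrac12\right)+\sum_i\lambda_i\left(f_{v_i}(x)-\tfrac12\right)>0\Big].$$

For $C\in\mathcal F_v$ we have $f_{v_i}(\mathbf 1-a^C)\ge[C\in\mathcal D_i]$ and $f_{v_i}(a^C)\le1-[C\in\mathcal D_i]$. Hence (3) gives the required values.

At the last leaf, $\mathcal F_v$ contains all columns, so $f_v$ is a separator. For MAX_IRC, the conditions extend from $\mathcal C_{\max}$ to $\mathcal C$ because $f_v$ is monotone. Finally, apply [18] to each threshold gate, using $\neg x_j$ when $\mu_j<0$. □

In this setting, IRC thus has polynomial trees on any class of networks where routability on one wavelength is decidable in polynomial time: take $f(x)=[x\notin\mathcal C]$. For the same reason, a lower bound on $t_{\rm IRC}$ that is superpolynomial in the instance size would imply NP $\not\subseteq$ P/poly.

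## 4 A family of instances

From now on $n$ is sufficiently large. We take an unsatisfiable system of local constraints and share each of its variables between two wavelengths.

### 4.1 An orientation problem

Let $H=(V,E)$ be a 4-regular graph on $n$ vertices, so that $|E|=2n$. We choose $H$ so that each $V'\subseteq V$ with $|V'|\le n/2$ has $|\partial V'|\ge h|V'|$ boundary edges, where $h>0$ is an absolute constant [19]. The graph $H$ is not the network. Let $E(u)$ be the set of edges at $u$.

For each edge $e=uu'$, fix signs $\varepsilon_{ue}=-\varepsilon_{u'e}\in\{\pm1\}$. A vector $\sigma\in\{\pm1\}^E$ directs $e$ towards $u$ if $\varepsilon_{ue}\sigma_e=1$. Let $c_{u_0}=-2$ for one vertex $u_0$, and $c_u=0$ for the others. The constraints

$$\sum_{e\in E(u)}\varepsilon_{ue}\sigma_e\le c_u\qquad(u\in V) \tag{4}$$

limit the indegree to 1 at $u_0$ and to 2 elsewhere. They add up to $0\le-2$. They are nevertheless locally consistent, by a standard argument [20, 21].

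**Lemma 1** *Let $m=\lfloor hn/8\rfloor$. There is a nonempty family $\mathcal H$ of partial sign vectors, closed under restriction, with two properties. No member violates a constraint (4) whose four signs it assigns. A member defined on fewer than $m$ edges extends within $\mathcal H$ to any further edge.*

**Proof.** For a partial vector $\rho$ defined on $|\rho|$ edges, let $V'$ be a smallest set of vertices whose constraints are not all satisfied by any extension of $\rho$. Put $\mu(\rho)=|V'|\ge1$.

By Hall's theorem, some subset of $V'$ has more edges forced into it than its indegree limits allow. The forced edges are the unassigned edges inside the subset and those that $\rho$ directs into it. By minimality, this subset is $V'$. It spans $2|V'|-|\partial V'|/2$ edges, and its limits add up to at least $2|V'|-1$. Therefore $|\partial V'|\le2|\rho|$.

It follows that $\mu(\emptyset)>n/2$, and that $|\rho|\le m$ implies $\mu(\rho)\le n/4$ or $\mu(\rho)>n/2$. Take $\mathcal H=\{\rho:|\rho|\le m,\ \mu(\rho)>n/2\}$. If $\rho^+$ and $\rho^-$ are the two extensions of $\rho\in\mathcal H$ to a new edge, then $\mu(\rho)\le\mu(\rho^+)+\mu(\rho^-)$. One of the two values exceeds $n/4$, and hence $n/2$. The other properties are immediate. □

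### 4.2 Sharing the signs

Choose a prime $q$ with $n^{21}\le q\le2n^{21}$. Put $\Omega=\mathbb F_q^2$, $Q=q^2$ and $p=(q-1)/(2Q)$. For $s,t\in\Omega$ with $s-t=(c,c^2)$ and $c\ne0$, let $g(s,t)\in\{\pm1\}$ be the quadratic character of $c$. For all other pairs $g$ is undefined. Each sign occupies a fraction $p$ of every row and every column of $g$. All norms below are taken with respect to the uniform probability measure.

**Lemma 2** *(i) For $s\neq s'$, there is at most one $t$ for which both $g(s,t)$ and $g(s',t)$ are defined.*

*(ii) For $\sigma=\pm1$, let $\Delta_\sigma(s,t)=[g(s,t)=\sigma]/p-1$. The operator $f\mapsto\mathbb E_t\,\Delta_\sigma(\cdot,t)f(t)$ on $L^2(\Omega)$ has norm at most $4/\sqrt q$.*

**Proof.** (i) The nonzero vector $(c-c',c^2-c'^2)$ determines $c-c'$ and $c+c'$.

(ii) The operator is a convolution, so the additive characters diagonalize it. The trivial character has eigenvalue 0. For another character, write the elements of quadratic character $\sigma$ as $c_0r^2$. The eigenvalue is then the average over $r\ne0$ of $\exp(2\pi iP(r)/q)$, where $P$ is a polynomial of degree 2 or 4. By Weil's bound [22, Theorem 5.38], the sum over all $r\in\mathbb F_q$ has modulus at most $(\deg P-1)\sqrt q$. The eigenvalue thus has modulus at most $(3\sqrt q+1)/(q-1)\le4/\sqrt q$. □

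Let $J$ consist of the indices $(e,s)$ with $e\in E$ and $s\in\Omega$, and the indices $(u,s)$ with $u\in V$ and $s\in\Omega^{E(u)}$. The *scope* of an index is $\{e\}$ or $E(u)$, respectively. For $\alpha,\beta\in\Omega^E$, define $\xi(\alpha),\eta(\beta)\in\{0,1\}^J$ as follows.

- For $j=(e,s)$ or $j=(u,s)$, we have $\xi_j(\alpha)=1$ if and only if $\alpha$ equals $s$ on the scope of $j$.
- $\eta_{(e,s)}(\beta)=1$ if and only if $g(s,\beta_e)$ is defined.
- $\eta_{(u,s)}(\beta)=1$ if and only if the four signs $g(s_e,\beta_e)$, $e\in E(u)$, are defined and satisfy (4) at $u$.

### 4.3 The network and the traffic

The network is a variant of that of Even, Itai and Shamir [23]. It has two sides. Side A has the variables $\alpha_e\in\Omega$ and a dummy variable with a single value. Side B has the variables $\beta_e\in\Omega$ and $\delta_j\in\{0,1\}$ for $j\in J$.

Each *ordinary* request has demand 1 and, on each side, a nonempty list of conditions "variable = value". An assignment of one side *blocks* the request if it meets all the conditions of the request on that side. There are two kinds of ordinary requests.

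- Each $j\in J$ is a request. Its A-conditions say that $\xi_j(\alpha)=1$. Its B-condition is $\delta_j=0$.
- There is an *auxiliary* request for each $j\in J$ and each value $t$ of $\beta$ on the scope of $j$ that makes $\eta_j=0$. Its A-condition is the one on the dummy variable, and is always met. Its B-conditions say that $\delta_j=1$ and that $\beta=t$ on the scope.

Thus $(\beta,\delta)$ blocks no auxiliary request if and only if $\delta\le\eta(\beta)$.

Each side is a *chain* of junction nodes. Between consecutive junctions, one variable is represented by parallel directed paths, called *lanes*, one for each value. For each condition of each request, the corresponding lane contains a *test link*. Test links are node-disjoint and avoid the junctions.

The A-chain is followed by five links $\ell_1,\dots,\ell_5$ in series, and then by the B-chain. A directed path, the *bypass*, joins the head of $\ell_1$ to the tail of $\ell_5$. It contains one *middle link* for each ordinary request. Middle links are node-disjoint and avoid the ends of the bypass.

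Each ordinary request has its own source and destination. For each of these requests, we add links

- from its source to the tails of its A-test links,
- from the heads of these to the tail of its middle link,
- from the head of its middle link to the tails of its B-test links,
- from the heads of these to its destination.

There are four more requests, of which the last two are absent when $W=2$.

| Request | Source | Destination | Demand |
|---|---|---|---|
| $r_A$ | start of the A-chain | head of $\ell_3$ | 1 |
| $r_B$ | tail of $\ell_3$ | end of the B-chain | 1 |
| $r_1$ | tail of $\ell_3$ | head of $\ell_3$ | $W-2$ |
| $r_2$ | tail of $\ell_1$ | head of $\ell_5$ | $W-2$ |

The network is acyclic and has $n^{O(1)}$ links.

**Lemma 3** *A set of ordinary requests forms a configuration together with $r_A$ if and only if some assignment of side A blocks none of them. The same holds for $r_B$ and side B. Moreover, $z^*\ge|T|-1$.*

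**Proof.** A path that leaves the A-chain towards the bypass cannot reach $\ell_3$. So a route of $r_A$ consists of one whole lane per variable, followed by $\ell_1\ell_2\ell_3$. Likewise, a route of $r_B$ consists of $\ell_3\ell_4\ell_5$ and one whole lane per variable. These routes correspond to assignments.

Every route of an ordinary request uses one of its own A-test links as its second link, and one of its own B-test links as its last link but one. A blocked request therefore cannot be routed. An unblocked request can use free test links of its own and its own middle link, and such routes are pairwise link-disjoint.

Finally, put all ordinary requests on one wavelength and $r_A$ on another. On each remaining wavelength put $r_1$ and $r_2$, the latter along the bypass. Only $r_B$ is rejected. □

## 5 Solution of the IRC formulation at the root

In a complete solution of IRC, two wavelengths partition $J$ and so share a common vector $x$. By Lemma 2(i), this vector reveals either $\alpha_e$ or $\beta_e$ for each edge $e$. The next lemma uses this to add up the constraints (4). For $S\subseteq J$, write $x(S)=\sum_{j\in S}x_j$.

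**Lemma 4** *There are a family $\mathcal S$ of $n^{O(1)}$ subsets of $J$ and a linear combination $f$ of the functions $[x(S)=0]$, $S\in\mathcal S$, such that, for $x\in\{0,1\}^J$,*

$$f(x)\ge0\ \text{ if }x\ge\xi(\alpha)\text{ for some }\alpha,\qquad f(x)<0\ \text{ if }x\le\eta(\beta)\text{ for some }\beta.$$

**Proof.** Order $\Omega$ and let $\Omega_e=\{s:x_{(e,s)}=1\}$. The *key* of $e$ is the set of the first two elements of $\Omega_e$, or $\Omega_e$ itself if it has fewer than two.

Suppose that the key is $\{s',s''\}$ and that some $t$ makes $g(s',t)$ and $g(s'',t)$ defined. This $t$ is unique, and we put $k_e(s)=g(s,t)$ wherever that is defined. In all other cases $k_e(s)=0$.

Call $s\in\Omega^{E(u)}$ *admissible* if, for every $e\in E(u)$, the key of $e$ has two elements or equals $\{s_e\}$. Put

$$f_u(x)=\max\Big\{\sum_{e\in E(u)}\varepsilon_{ue}k_e(s_e):\ s\text{ admissible},\ x_{(u,s)}=1\Big\},$$

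with $f_u(x)=-4n$ if there is no such $s$. Let $f=\sum_uf_u$.

If $x\ge\xi(\alpha)$, the restriction of $\alpha$ to $E(u)$ competes in the maximum. Hence $f(x)\ge\sum_u\sum_{e\in E(u)}\varepsilon_{ue}k_e(\alpha_e)=0$.

Now let $x\le\eta(\beta)$. If some $f_u$ equals $-4n$, then $f(x)<0$, as every other term is at most 4. Otherwise, put $k'_e=g(s,\beta_e)$ if the key of $e$ is $\{s\}$, and $k'_e=0$ if the key has two elements. In the second case, the element $t$ above is $\beta_e$. A maximizer $s$ at $u$ therefore satisfies $g(s_e,\beta_e)=k_e(s_e)+k'_e$ for all $e\in E(u)$. Since $\eta_{(u,s)}(\beta)=1$,

$$f_u(x)+\sum_{e\in E(u)}\varepsilon_{ue}k'_e\le c_u.$$

Summing over $u$ gives $f(x)\le-2$.

It remains to expand $f_u$. Fix the four keys, and sort the admissible tuples by decreasing value. Then $f_u$ is determined by the first tuple with $x_{(u,s)}=1$, if any. This partitions $\{0,1\}^J$ into $O(Q^{12})$ subcubes on which $f_u$ is constant. Each subcube sets at most nine coordinates to 1 and some others to 0. Writing $x_j=1-(1-x_j)$ for the former expresses its indicator as a signed sum of at most $2^9$ functions $[x(S)=0]$. □

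**Proposition 2** *For the instances of Section 4, the cuts (5) below exclude all complete solutions of IRC.*

Let $S\in\mathcal S$, $k=|S|\ge1$ and $1\le i\le k$. The cut is

$$w(\mathcal D_{S,i})\le1,\qquad \mathcal D_{S,i}=\big\{C:\ (i-1)a^C_{r_A}+(k-i)a^C_{r_B}+a^C(S)\ge k\big\}. \tag{5}$$

The corresponding combination of the demand rows of (1) has right-hand side $2k-1$, and all its coefficients are at most $2k-1$. Dividing by $k$ and rounding down gives (5), which is thus a rank-one Chvátal–Gomory cut. The same combination shows that the branch $w(\mathcal D_{S,i})\ge2$ is infeasible.

**Proof.** Suppose that a complete solution $w$ satisfies all the cuts, and consider its columns of positive weight.

The requests $r_A,r_B,r_1$ all use $\ell_3$ and have total demand $W$. So each column contains exactly one of their connections, and the three types of columns have weights $1$, $1$ and $W-2$. The request $r_2$ uses $\ell_1$ and $\ell_5$. It occurs at most once in a column, and never with $r_A$ or $r_B$. Hence it occurs in every column of the third type, where it uses the whole bypass. Such a column contains no ordinary request, since $\ell_1$ and all middle links are taken.

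Columns with $r_A$ contain no auxiliary request, so every column with $r_B$ contains all of them. Associate with a column the vector $x=\mathbf 1-a^C|_J$ if it contains $r_A$, and $x=a^C|_J$ if it contains $r_B$. The weights define two probability distributions $P_A$ and $P_B$ of $x$. By Lemma 3, every $x$ in the support of $P_A$ dominates some $\xi(\alpha)$, and every $x$ in the support of $P_B$ is dominated by some $\eta(\beta)$. The tight demand rows give $\mathbb E_Ax=\mathbb E_Bx$.

A column with $r_A$ lies in $\mathcal D_{S,i}$ if and only if $x(S)<i$. A column with $r_B$ lies in it if and only if $x(S)\ge i$. So (5) reads

$$P_B[x(S)\ge i]\le P_A[x(S)\ge i].$$

Summed over $i$, the two sides become $\mathbb E_B\,x(S)$ and $\mathbb E_A\,x(S)$, which are equal. Each inequality is therefore an equality. The case $i=1$ yields $\mathbb E_Af=\mathbb E_Bf$, contrary to Lemma 4. □

## 6 From trees for MAX_IRC to monotone real circuits

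A *monotone real circuit* [12] is a sequence of real-valued wires. Each wire is an input or a gate, and a gate applies to two earlier wires a function $\mathbb R^2\to\mathbb R$ that is nondecreasing in both arguments. Unary and constant gates are special cases. A bounded nondecreasing function on a subset of $\mathbb R^2$ extends to $\mathbb R^2$ by taking suprema over dominated points.

A circuit with inputs indexed by $J$ *separates* if its output on every $\xi(\alpha)$ exceeds its output on every $\eta(\beta)$.

The next proof uses the binary search of Gläser and Pfetsch [11]. We search among the values that a disjunction takes on the columns, so the size of its coefficients plays no role.

**Proposition 3** *If a split tree with $M$ leaves proves the bound $|T|-1$ for MAX_IRC on an instance of Section 4, then some monotone real circuit with at most $(|J|+M)M^{O(\log n)}$ gates separates.*

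**Proof.** By Lemma 3, we can choose the following maximal configurations:

- $C(\alpha)$, containing $r_A$ and all $j\in J$ with $\xi_j(\alpha)=0$;
- $C'(\beta)$, containing $r_B$, all auxiliary requests and all $j\in J$ with $\eta_j(\beta)=1$;
- if $W>2$, a configuration $C^0$ containing $r_1$ and $r_2$.

Given probability distributions of $\alpha$ and $\beta$, spread one unit of weight over the $C(\alpha)$ and one over the $C'(\beta)$ accordingly. Put weight $W-2$ on $C^0$ and set $y=T$. This is a complete LP solution of (2) whenever $\mathbb E\xi(\alpha)\le\mathbb E\eta(\beta)$.

On such solutions a branching constraint reads $\mathbb E\varphi(\alpha)+\mathbb E\psi(\beta)\le\gamma$, with $\varphi,\psi,\gamma$ integer. The opposite branch has the data $(-\varphi,-\psi,-\gamma-1)$.

Let $(\varphi_k,\psi_k,\gamma_k)$ be the constraints above a node $v$. We build a monotone real circuit $\Phi_v(x,\theta)$ with output in $\{0,1\}$ and one extra input $\theta_k$ per constraint, such that

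(A) $\Phi_v(\xi(\alpha),\theta)=1$ if $\theta_k\ge\varphi_k(\alpha)$ for all $k$;

(B) $\Phi_v(\eta(\beta),\theta)=0$ if $\theta_k\le\gamma_k-\psi_k(\beta)$ for all $k$.

The circuit of the root then separates.

*Leaves.* A leaf has no complete solution. By Farkas' lemma, there are $\mu,\lambda\ge0$ such that

$$\mu\cdot(\xi(\alpha)-\eta(\beta))+\sum_k\lambda_k\big(\varphi_k(\alpha)+\psi_k(\beta)-\gamma_k\big)>0\qquad\text{for all }\alpha,\beta.$$

Let $\tau=\min_\alpha\big(\mu\cdot\xi(\alpha)+\sum_k\lambda_k\varphi_k(\alpha)\big)$. Then $\Phi_v=[\mu\cdot x+\lambda\cdot\theta\ge\tau]$ satisfies (A) and (B), and needs at most $|J|+M$ gates.

*Internal nodes.* Let $v'$ and $v''$ be the children of $v$, where $v'$ has at most as many leaves below it as $v''$. Let $(\varphi,\psi,\gamma)$ be the constraint added at $v'$. Put $\Lambda=\lceil\log_2(Q^{2n}+1)\rceil=O(n\log n)$. Choose integers $t_0\ge t_1\ge\dots\ge t_{2^\Lambda-1}$ that include all values of $\varphi$, with $t_0>\gamma-\psi(\beta)$ for all $\beta$. Let $r^*$ be the largest $r$ such that $r=0$ or $\Phi_{v'}(x,\theta,t_r)=1$. Define

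$$\Phi_v(x,\theta)=\Phi_{v''}(x,\theta,-t_{r^*}).$$

Under the hypothesis of (A), property (A) of $v'$ gives $t_{r^*}\le\varphi(\alpha)$, so (A) of $v''$ applies. Under the hypothesis of (B), property (B) of $v'$ or the choice of $t_0$ gives $t_{r^*}\ge\gamma-\psi(\beta)+1$, so (B) of $v''$ applies.

To compute $r^*$, start from $r=0$ and, for $i=\Lambda-1,\dots,0$, replace $r$ by

$$2r+\Phi_{v'}\big(x,\theta,t_{(2r+1)2^i}\big). \tag{6}$$

The last argument decreases with $r$, but (6) can still be computed with monotone gates. Fix an increasing bijection $\iota:\mathbb R\to(0,1)$, and replace each wire $\omega$ of this copy of $\Phi_{v'}$ by $2r+\iota(\omega)$.

- For an input from $(x,\theta)$, the new wire is monotone in $r$ and in that input.
- For the last input, it is an increasing function of the integer $r$.
- For a gate $\phi$, the map $(2r+\iota(\omega_1),\,2r+\iota(\omega_2))\mapsto2r+\iota(\phi(\omega_1,\omega_2))$ is nondecreasing on its domain, because a change in $r$ outweighs any change in $\iota$.

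One more gate produces (6).

If $s(v)$ is the number of gates of $\Phi_v$, each step costs at most $4s(v')$ gates. Hence $s(v)\le6\Lambda\,s(v')+s(v'')$. Put $\nu=\log_2(6\Lambda+1)=O(\log n)$. For $M'\le M''$, convexity gives $6\Lambda M'^\nu+M''^\nu\le(M'+M'')^\nu$. By induction, the root circuit has at most $(|J|+M)M^\nu$ gates. □

## 7 A lower bound for monotone real circuits

**Proposition 4** *Every monotone real circuit that separates has $n^{\Omega(n)}$ wires.*

We shall walk from the output towards the inputs, keeping large sets of assignments $\alpha$ and $\beta$ that are separated by the current wire and fix only a few signs. Section 7.1 shows how to fix further signs consistently. Section 7.2 shows how to release signs, so that they do not accumulate along the walk.

### 7.1 Dense sets

Let $K=n^3$, so that $Q\le K^{15}$. For a nonempty $X\subseteq\Omega^E$ and $S\subseteq E$, let

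$$d_{X,S}(s)=Q^{|S|}\Pr_{\alpha\in X}[\alpha_S=s]\qquad(s\in\Omega^S).$$

We say that $X$ is *$\kappa$-dense outside $I$* if $\|d_{X,S}\|_\infty\le\kappa^{|S|}$ for all $S\subseteq E\setminus I$. It is *weakly dense outside $I$* if $\|d_{X,S}\|_2\le K^{2|S|}$ for all such $S$. A $4K$-dense set is weakly dense. A subset containing at least half of a $\kappa$-dense set is $2\kappa$-dense.

**Lemma 5** (cf. [15]) *For every nonempty $X$ and every $I$, there are $S\subseteq E\setminus I$ and $s\in\Omega^S$ such that $X'=\{\alpha\in X:\alpha_S=s\}$ has at least $(K/Q)^{|S|}|X|$ elements and is $K$-dense outside $I\cup S$.*

**Proof.** Take $S$ maximal among the sets for which some $s$ gives the size bound. The empty set qualifies. A violation of density would enlarge $S$. □

Given $X$, $Y$ and $I$, call $\alpha\in X$ *safe* if, for all $S\subseteq E\setminus I$ and all $\sigma\in\{\pm1\}^S$, the set

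$$Y'=\{\beta\in Y:\ g(\alpha_e,\beta_e)=\sigma_e\text{ for all }e\in S\}$$

has at least $\frac12p^{|S|}|Y|$ elements and is weakly dense outside $I\cup S$. The next lemma is an $L^2$ version, for sparse relations, of the removal of dangerous values in [16].

**Lemma 6** *If $X$ is weakly dense and $Y$ is $4K$-dense outside $I$, then at least half of $X$ is safe. The same holds with the two sides exchanged.*

**Proof.** For disjoint $R,U\subseteq E\setminus I$ and $\sigma\in\{\pm1\}^R$, define a function on $\Omega^U$ by

$$\Gamma^\alpha_{R,\sigma,U}(t_U)=\mathbb E_{t_R}\Big[d_{Y,R\cup U}(t_R,t_U)\prod_{e\in R}\Delta_{\sigma_e}(\alpha_e,t_e)\Big].$$

Since $[g=\sigma_e]=p(1+\Delta_{\sigma_e})$, we have, for $U$ disjoint from $I\cup S$,

$$\frac{|Y'|}{p^{|S|}|Y|}\,d_{Y',U}=d_{Y,U}+\sum_{\emptyset\ne R\subseteq S}\Gamma^\alpha_{R,\sigma|_R,U}, \tag{7}$$

where the left side is 0 if $Y'$ is empty.

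Apply Lemma 2(ii) in each coordinate of $R$. For uniform $\alpha_R\in\Omega^R$, the root mean square of $\|\Gamma^\alpha_{R,\sigma,U}\|_2$ is at most $(4/\sqrt q)^{|R|}(4K)^{|R|+|U|}$. By the Cauchy–Schwarz inequality and the weak density of $X$,

$$\mathbb E_{\alpha\in X}\|\Gamma^\alpha_{R,\sigma,U}\|_2\le(16K^3/\sqrt q)^{|R|}(4K)^{|U|}\le(16n^{-3/2})^{|R|}(4K)^{|U|}.$$

Hence the quantity

$$\sum_{R\ne\emptyset}\sum_\sigma\sum_U(8nK)^{-|U|}\,\|\Gamma^\alpha_{R,\sigma,U}\|_2$$

has mean at most $\big((1+32n^{-3/2})^{2n}-1\big)\big(1+\frac1{2n}\big)^{2n}=o(1)$ over $X$. It is at most $1/2$ for at least half of the $\alpha\in X$.

For these $\alpha$, equation (7) with $U=\emptyset$ gives the size bound. For $U\ne\emptyset$ it then gives $\|d_{Y',U}\|_2\le2(4K)^{|U|}+(8nK)^{|U|}\le K^{2|U|}$. Exchanging the sides transposes the operators, which preserves their norms. □

### 7.2 Closed sets of edges

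Fix a set $Z\subseteq\Omega^E$, a function $f:Z\to\mathbb R$ and an integer $b\ge1$. An *$I$-fiber* is the set of all elements of $\Omega^E$ with prescribed values on $I$.

Call $I$ *closed for* $\alpha\in Z$ if the $I$-fiber of $\alpha$ contains a *witness*. This is a subset of $Z$ that is $2K$-dense outside $I$, fills at least a fraction $K^{-b}/2$ of the fiber, and on which $f\ge f(\alpha)$.

The two sides will have to agree on a closed set, so we consider a game in which an opponent keeps adding edges. For $|R|\le2b$ and $0\le k\le b$, we define winning by downward induction on $|R|$. An element $\alpha\in Z$ *wins* $(R,k)$ if there is a set $I\supseteq R$ such that

- $I$ is closed for $\alpha$ and $|I\setminus R|\le k$;
- $\alpha$ wins $(R',k-|I\setminus R|)$ for every $R'\supsetneq I$ with $|R'|\le2b$.

Otherwise $\alpha$ *loses* $(R,k)$.

**Lemma 7** *The elements of $Z$ that lose $(R,k)$ fill at most a fraction $\epsilon=K^{-k}(6n)^{2b-|R|}$ of any $R$-fiber. In particular, those that lose $(\emptyset,b)$ fill at most a fraction $(36/n)^b$ of $\Omega^E$.*

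**Proof.** Use downward induction on $|R|$. Suppose that the losers fill a fraction $\mu>\epsilon$ of some $R$-fiber. Lemma 5 gives $S$ disjoint from $R$ and a set $P$ of losers that is $K$-dense outside $I=R\cup S$ and fills at least a fraction $K^{|S|}\mu$ of an $I$-fiber. Since $\mu>K^{-k}$, we have $|S|\le k$.

Sort $P$ by $f$. Its top $\lceil|P|/2\rceil$ elements form a witness for each of its bottom $\lceil|P|/2\rceil$ elements. Each of the latter must therefore lose $(R',k-|S|)$ for some $R'\supsetneq I$ with $|R'|\le2b$. By induction, such elements fill a fraction of the $I$-fiber that is at most

$$K^{|S|}\epsilon\sum_{i\ge1}\binom{2n}{i}(6n)^{-i}\le(e^{1/3}-1)K^{|S|}\epsilon<\tfrac12K^{|S|}\mu.$$

This is a contradiction. □

### 7.3 Proof of Proposition 4

Let $b=\lfloor m/c\rfloor=\Omega(n)$, where $m$ comes from Lemma 1 and $c\ge2$ is a constant fixed below. Suppose that a separating circuit has wires $1,\dots,N$, inputs included, with $N\le\frac12(n/36)^b$ and output $N$. Write $f_k(\alpha)$ and $f'_k(\beta)$ for the values of wire $k$ on $\xi(\alpha)$ and $\eta(\beta)$.

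As in [14], we first discard exceptional assignments, starting from the inputs. Let $X_0=Y_0=\Omega^E$. Let $X_k$ be the set of winners of $(\emptyset,b)$ for $Z=X_{k-1}$ and the function $f_k$. Let $Y_k$ be the set of winners for $Z=Y_{k-1}$ and the function $-f'_k$. By Lemma 7, each of $X_N$ and $Y_N$ contains at least half of $\Omega^E$.

A *position at wire $k$* consists of $X\subseteq X_k$, $Y\subseteq Y_k$ and $\rho\in\mathcal H$, with domain $I$ of size at most $2b$, such that

1. $g(\alpha_e,\beta_e)=\rho_e$ for all $\alpha\in X$, $\beta\in Y$ and $e\in I$;
2. $f_k(\alpha)>f'_k(\beta)$ for all $\alpha\in X$ and $\beta\in Y$;
3. $X$ and $Y$ are $4K$-dense outside $I$, and each has at least $K^{-b}Q^{2n-|I|}/4$ elements.

The triple $(X_N,Y_N,\emptyset)$ is a position at wire $N$. We show that a position at any wire yields one at an earlier wire, which is absurd.

*Step 1: a short protocol.* Two players hold $\alpha\in X_k$ and $\beta\in Y_k$. Each announces the closed set with which it wins $(\emptyset,b)$. While the two sets differ, a player whose set is smaller than their union $R$ replaces it by its winning answer to $R$. All choices follow a fixed rule.

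Each player contributes at most $b$ edges, so the union never has more than $2b$ edges and the answers exist. Only new edges need to be announced, and at most two consecutive moves add none. After $O(b\log n)$ bits, the players thus agree on a set $I^*$ of at most $2b$ edges that is closed for both. We pad the protocol so that the players send bits alternately.

*Step 2: a consistent run.* Starting from the position, we follow the protocol while shrinking $X$ and $Y$ and extending $\rho$. We keep property 1, and all pairs in $X\times Y$ share the transcript so far. Outside $I$, the set of the next speaker is weakly dense and the other set is $4K$-dense.

Say the holder of $\alpha$ speaks; the other case is symmetric. Keep the safe elements of $X$ (Lemma 6), and among them those sending the more frequent bit. Apply Lemma 5, which fixes $\alpha_S$ for some $S\subseteq E\setminus I$. For any $\sigma\in\{\pm1\}^S$, we may now replace $Y$ by $Y'$ and extend $\rho$ by $\sigma$. The density conditions then hold with the roles exchanged.

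To bound the number of edges fixed, consider

$$\Psi=|X|\,|Y|\,Q^{-4n}(Q/p)^{|I|}.$$

By Lemma 2(i), a submatrix of $g$ with constant sign has one row or one column, and so has at most $pQ$ entries. Property 1 therefore implies $\Psi\le1$. Initially $\Psi\ge K^{-2b}Q^{-2b}/16=K^{-O(b)}$. Whatever $\sigma$ is, a round multiplies $\Psi$ by at least

$$\tfrac14(K/Q)^{|S|}\cdot\tfrac12p^{|S|}\cdot(Q/p)^{|S|}=K^{|S|}/8.$$

There are $O(b\log n)$ rounds, so $|I\cup S|\le c_1b$ throughout, for an absolute constant $c_1$. Take $c=c_1+2$. By Lemma 1, we can then choose each $\sigma$ so that $\rho$ stays in $\mathcal H$.

At the end $I^*$ is determined, and $|I\cup I^*|\le m$. Extend $\rho$ within $\mathcal H$ to $I\cup I^*$. Take a safe element of the next speaker's set and use it with $S=I^*\setminus I$. We obtain $\alpha\in X$ and $\beta\in Y$ whose signs on $I^*$ are all defined and form a member $\rho^*$ of $\mathcal H$.

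*Step 3: moving to an earlier wire.* As $I^*$ is closed for $\alpha$ and $\beta$, there are witnesses $X^*\subseteq X_{k-1}$ and $Y^*\subseteq Y_{k-1}$. Every pair $(\alpha',\beta')\in X^*\times Y^*$ has the signs $\rho^*$ on $I^*$ and satisfies

$$f_k(\alpha')\ge f_k(\alpha)>f'_k(\beta)\ge f'_k(\beta').$$

Suppose that wire $k$ is an input $j\in J$. Then $\xi_j=1$ on $X^*$ and $\eta_j=0$ on $Y^*$. The elements of $X^*$ agree on the scope of $j$. Since $X^*$ is $2K$-dense outside $I^*$ and $2K<Q$, the scope lies in $I^*$. Its signs are thus defined and violate no constraint. This means that $\eta_j=1$ on $Y^*$, a contradiction.

So wire $k$ is a gate, with arguments $i,i'<k$. By monotonicity, each pair in $X^*\times Y^*$ has $f_i(\alpha')>f'_i(\beta')$ or $f_{i'}(\alpha')>f'_{i'}(\beta')$. Let $\theta$ be a median of $f_i$ on $X^*$.

If $f'_i<\theta$ on at least half of $Y^*$, then the subsets $\{f_i\ge\theta\}$ of $X^*$ and $\{f'_i<\theta\}$ of $Y^*$ form, with $\rho^*$, a position at wire $i$. Otherwise the subsets $\{f_i\le\theta\}$ and $\{f'_i\ge\theta\}$ form one at wire $i'$. In both cases property 3 holds, because at least half of each witness is kept. □

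## 8 Summary of the comparison

**Proof of Theorem 1.** Take the instances of Section 4. There are at most $|\mathcal S|\,|J|=n^{O(1)}$ cuts (5). They are valid and exclude all complete solutions by Proposition 2, so $z^*=|T|-1$ by Lemma 3. Each cut is also a subset branching whose other branch is infeasible. This proves (b).

If a split tree with $M$ leaves proves the bound $z^*$ for MAX_IRC, Propositions 3 and 4 give

$$|J|+(|J|+M)M^{O(\log n)}\ge n^{\Omega(n)}.$$

Hence $M=2^{\Omega(n)}$, which is (c). In particular the root alone does not prove the bound. So $z^{\rm LP}=|T|$, which completes (a). □

The proof of (c) uses only that the demand rows are covering rows and that every configuration is dominated by a column. It therefore also applies to the formulations MAX_IS and MAX_IRC_RL of [3]. For MAX_IS, it includes branching on the links used by a request. It also applies to (2) with all configurations allowed. The loss is thus caused by overcovering, which becomes unavoidable once only maximal columns are kept.

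## 9 Conclusions

Two RWA formulations with the same LP bound can differ exponentially in the branching and cutting needed to prove optimality. In a complete solution of IRC, the absence of a connection from one wavelength says as much as its presence, and simple cuts can exploit this. On our instances, no polynomial number of disjunctions and split cuts compensates for its loss in MAX_IRC.

This does not contradict the experiments of [3], which use no cuts. Our networks are artificial and acyclic, and their size is a polynomial of high degree in $n$. The results do suggest trying rank-one cuts on IRC when MAX_IRC stalls on an instance with a gap.

We do not know whether the separation holds when IRC is restricted to branching on component bounds, or when links come in opposite pairs. We also leave open the extension of Theorem 2 to more than two wavelengths.
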